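# The Converse of the Degree Criterion for Stability of Isolated Generalized Nash Equilibria and Its Two Exceptions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the generalized mixed quasi-variational inequalities that describe finite dimensional games with continuous player-convex costs and continuous convex-valued constraints. An isolated equilibrium of nonzero index survives small perturbations of the costs and constraints within this class. We prove that the converse holds for all games with given strategy dimensions if and only if these dimensions are neither $(2,2)$ nor $(1,1,1)$. In both exceptional cases we exhibit stable equilibria of index zero. For $(2,2)$, every two-component link with unknotted components is the link of an equilibrium with positively homogeneous best replies, and such an equilibrium is stable whenever its link is not smoothly slice. Consequently, no invariant of topological link concordance decides stability.

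**Keywords** Degree theory · Generalized mixed quasi-variational inequality · Generalized Nash equilibrium · Stability · Slice link

**Mathematics Subject Classification** 49J40 · 91A10 · 47H11 · 57K10

## 1 Introduction

Noncooperative games are a principal source of variational inequalities [2,3]. Nonsmooth costs lead to mixed inequalities, and strategy sets that depend on the rivals' decisions lead to quasi-variational ones. The generalized mixed quasi-variational inequality (GMQVI) accommodates both features.

Wang, Xiao and Chen [1], extending work of Kien et al. [4], constructed a degree for the GMQVI, with convex games as their motivating example. Under semicontinuity assumptions, their Theorem 4.2 shows that an isolated solution of nonzero index persists under perturbation. This leaves open whether the index detects *every* stable isolated equilibrium.

For unrestricted fixed point problems the corresponding answer is positive, by theorems of Hopf and O'Neill [5]. Their perturbations do not respect the structure of a game, in which a player's best reply cannot depend on that player's own variable. For finite games under multilinear perturbations the converse fails for components of equilibria [6]. Govindan and Wilson [7] and Govindan, Laraki and Pahl [8] recover it by adding duplicate strategies; see also [9]. This enlarges the strategy spaces, and in [8] the extra dimensions let one player copy another's variable. Without enlargement, Pahl [10] proves a converse for isolated completely mixed equilibria of finite games whose Jacobian has corank one.

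In this paper we keep the dimensions fixed and allow all perturbations within the class of convex games. Let player $i$ control $n_i$ variables. We obtain the following results.

- If $(n_1,\dots,n_N)$ is neither $(2,2)$ nor $(1,1,1)$, an isolated equilibrium is stable if and only if its index is nonzero. No smoothness, corank condition or uniqueness of best replies is assumed (Theorem 3.1).
- In each of the two remaining cases there is a stable isolated equilibrium of index zero (Theorem 3.2). These are exactly the cases in which every player faces two rival variables.
- In the case $(2,2)$, an equilibrium with positively homogeneous best replies, smooth off the origin, has a link in $S^3$. The index sees only the linking number, whereas every obstruction to smooth sliceness forces stability. All two-component links with unknotted components occur (Theorem 4.2).

The cancellation argument for the first result is modelled on the Whitney trick [11] and its multiple version in codimension three [12]. Here every move must preserve the game structure, and one player may face fewer than three rival variables. The two examples were suggested by the covering-space linking invariants of Kojima and Yamasaki [13] and by the doodles of Fenn and Taylor [14], although their proofs use only the Brouwer degree. The realization of links adapts ideas on meander and potholder diagrams from [15].

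Section 2 fixes the setting. Section 3 proves the classification. Section 4 applies it to games with fixed strategy sets and develops the connection with links.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, and smooth means $C^\infty$. The GMQVI asks for $x\in K(x)$ and $x^*\in F(x)$ such that
$$\langle x^*,y-x\rangle+f(y)-f(x)\ge 0\quad\text{for all }y\in K(x).\tag{1}$$
Let $N\ge2$, $n_i\ge 1$ and $n=n_1+\dots+n_N$. For $x=(x_1,\dots,x_N)\in\mathbb R^n$, let $\pi_ix=x_{-i}\in\mathbb R^{n-n_i}$ be obtained by deleting the block $x_i$.

**Definition 2.1** A *game* $\mathcal G$ with *profile* $(n_1,\dots,n_N)$ consists of continuous costs $\theta_i:\mathbb R^n\to\mathbb R$, convex in $x_i$, and mappings $K_i:\mathbb R^{n-n_i}\rightrightarrows\mathbb R^{n_i}$ with nonempty, closed and convex values, continuous in the Painlevé–Kuratowski sense. Put $\varphi_i(u,z)=\theta_i(u,z)$ for $u\in K_i(z)$, and $\varphi_i(u,z)=+\infty$ otherwise. A *best reply* to $z$ is a minimizer of $\varphi_i(\cdot,z)$. A point $x$ is an *equilibrium* if each $x_i$ is a best reply to $x_{-i}$.

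Write $\theta_i(x)=g_i(x)+f_i(x_i)$, with both terms continuous and convex in $x_i$. The equilibria are then the solutions of (1) with $F=\prod_i\partial_{x_i}g_i$, $f=\sum_if_i$ and $K=\prod_iK_i$, as in [1, Example 2.1].

**Definition 2.2** Games $\mathcal G^k$ with the same profile as $\mathcal G$ *converge* to $\mathcal G$ if $\varphi_i^k(\cdot,z^k)$ epi-converges to $\varphi_i(\cdot,z)$ for every $i$ whenever $z^k\to z$. An isolated equilibrium $\bar x$ of $\mathcal G$ is *stable* if, for every such sequence, every neighborhood of $\bar x$ contains an equilibrium of $\mathcal G^k$ for all large $k$.

In particular, $\mathcal G^k\to\mathcal G$ if the costs converge uniformly on compact sets and $K_i^k(z^k)\to K_i(z)$ whenever $z^k\to z$.

We use the standard properties of the Brouwer degree $\deg$; see [17]. We also use two elementary facts.

- A continuous strongly monotone map of $\mathbb R^l$ is bijective. Its zero depends continuously on parameters, and smoothly for smooth data.
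- The image in $\mathbb R^l$ of a manifold of dimension less than $l$ under a smooth map is a null set. A *generic* vector is one chosen outside such a set.

Define the residual $\Phi=(\Phi_1,\dots,\Phi_N)$ of a game by
$$\Phi_i(x)=x_i-\operatorname*{argmin}_u\big\{\varphi_i(u,x_{-i})+\tfrac12|u-x_i|^2\big\}.$$
The minimizer is the generalized projection $\Pi^{\theta_i(\cdot,x_{-i})}_{K_i(x_{-i})}x_i$ of [1, Definition 2.3].

**Lemma 2.1** *The following statements hold.*

(i) *$\Phi_i(u,z)=0$ if and only if $u$ is a best reply to $z$, and*
$$\langle\Phi_i(u,z)-\Phi_i(u',z),u-u'\rangle\ge|\Phi_i(u,z)-\Phi_i(u',z)|^2.\tag{2}$$

(ii) *$\Phi$ is continuous. If $\mathcal G^k\to\mathcal G$, then $\Phi^k\to\Phi$ uniformly on compact sets.*

(iii) *The index of an isolated equilibrium, as defined in [1], equals $\deg(\Phi,\Omega,0)$ for every small open ball $\Omega$ around it.*

*Proof* Part (i) consists of standard properties of proximal maps.

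Epi-convergence of proper, lower semicontinuous convex functions implies pointwise convergence of their proximal maps [16, Theorems 12.32 and 12.35]. These maps are nonexpansive, so $\Phi^k(x^k)\to\Phi(x)$ whenever $x^k\to x$. This gives (ii), continuity being the case of a constant sequence.

For (iii), let $F_\epsilon$ be an approximate selection of $F$ as in [1, Lemma 3.1]. The homotopy with blocks
$$x_i-\Pi^{\,tg_i(\cdot,x_{-i})+f_i}_{K_i(x_{-i})}\big(x_i-(1-t)F_{\epsilon,i}(x)\big),\qquad t\in[0,1],$$
joins the map defining the index in [1] to $\Phi$. Suppose that it has zeros on $\partial\Omega$ for a sequence $\epsilon\to0$. Passing to a limit, we find $x\in\partial\Omega$, $z\in F(x)$ and $t\in[0,1]$ with
$$0\in(1-t)z_i+t\,\partial_{x_i}g_i(x)+\partial f_i(x_i)+N_{K_i(x_{-i})}(x_i)\quad\text{for all }i.$$
Since $\partial_{x_i}g_i(x)$ is convex, $x$ is an equilibrium, a contradiction. □

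Let $\tau>0$, and let $w_i:\mathbb R^{n-n_i}\to\mathbb R^{n_i}$ be bounded and continuous. Writing $w_i$ for $w_i(x_{-i})$, define the game $\mathcal G[\tau,w]$ by
$$\theta_i'(x)=\frac{\theta_i\big((1+\tau)x_i-w_i,\,x_{-i}\big)}{1+\tau}+\frac\tau2|x_i|^2-\langle w_i,x_i\rangle,\qquad K_i'=\frac{K_i+w_i}{1+\tau}.$$
It converges to $\mathcal G$ as $\tau$ and $\sup|w_i|$ tend to zero. Its optimality condition is $w_i-\tau x_i\in\partial_{x_i}\varphi_i((1+\tau)x_i-w_i,x_{-i})$, which is equivalent to
$$\Phi_i(x)+\tau x_i=w_i(x_{-i}).\tag{3}$$
By (2), its best replies are therefore unique and continuous.

**Lemma 2.2** *Suppose that every player of $\mathcal G$ has a unique best reply $b_i(x_{-i})$, continuous in $x_{-i}$, and that the isolated equilibrium $\bar x$ is not stable. Then there are a closed ball $B$ centered at $\bar x$ and continuous maps $b_i^k\to b_i$, uniformly on compact sets, such that the system $x_i=b_i^k(x_{-i})$, $1\le i\le N$, has no solution in $B$.*

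*Proof* Take $B$ and $\mathcal G^k\to\mathcal G$ such that $\mathcal G^k$ has no equilibrium in $B$. Choose $\tau_k\to0^+$ so small that $\Phi^k(x)+\tau_kx\neq0$ on $B$. Let $b_i^k$ be the best replies of $\mathcal G^k[\tau_k,0]$.

Fix $\eta>0$ and let $z$ range over a compact set. By (2), the product $\langle\Phi_i(u,z),u-b_i(z)\rangle$ has a positive lower bound for $|u-b_i(z)|=\eta$. For large $k$ the same holds with $\Phi_i^k(u,z)+\tau_ku$ in place of $\Phi_i(u,z)$. Hence $|b_i^k(z)-b_i(z)|<\eta$. □

## 3 Index and Stability of Isolated Equilibria

We call the profiles $(2,2)$ and $(1,1,1)$ *exceptional*. Number the players so that $n_1=\max_in_i$, put $m=n-n_1$, and write $x=(x_1,y)$ with $y\in\mathbb R^m$. A profile that is not exceptional satisfies
$$m=1,\qquad\text{or}\qquad m\ge2\ \text{ and }\ n-n_i\ge3\ \text{ for all }i\ge2.\tag{4}$$

Let $0$ be an isolated equilibrium of index $d$. Choose $r>0$ such that there is no other equilibrium with $|x|\le2r$. Let $\Phi^\circ$ be obtained from $\Phi$ by adding $x_1-\Pi_rx_1$ to the first block, where $\Pi_r$ is the projection onto the closed ball of radius $r$. By (2),
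$$\langle\Phi_1^\circ(x_1,0),x_1\rangle\ge|x_1|\max\{|x_1|-r,0\}.$$
By compactness, we can fix $\delta\in\,]0,r[$ such that $0$ is the only zero of $\Phi^\circ$ in the closure of
$$\Omega=\{|x_1|<2r,\ |y|<\delta\},$$
and $\langle\Phi_1^\circ(x),x_1\rangle\ge r^2$ for $|x_1|=2r$, $|y|\le\delta$. The maps $\Phi^\circ$ and $\Phi$ agree on the closure of $\Omega_0=\{|x_1|<r,\ |y|<\delta\}$, so $\deg(\Phi^\circ,\Omega,0)=d$.

Given $\epsilon>0$, choose $\eta>0$ such that $U=\{|x_1|<2\eta,\ |y|<\eta\}$ satisfies $\operatorname{cl}U\subset\Omega_0$ and $|\Phi^\circ|<\epsilon/2$ on $\operatorname{cl}U$. For $\tau\in\,]0,\epsilon[$, put
$$\Psi(x)=\Phi^\circ(x)+\tau x,\qquad M=\max_{\operatorname{cl}\Omega}|\Psi|+(1+\sqrt n)\epsilon,$$
and let $Q$ be the closed $(2M/\tau)$-neighborhood of $\Omega$.

**Definition 3.1** Let $H:\mathbb R^n\to\mathbb R^n$ and $v_i:\mathbb R^{n-n_i}\to\mathbb R^{n_i}$ be smooth. The map $h$ with blocks $h_i(x)=H_i(x)-v_i(x_{-i})$ is *admissible* if

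- each $H_i$ is strongly monotone in $x_i$, with a uniform modulus greater than $\tau/2$;
- $|H-\Psi|<\epsilon$ on $Q$, and $|H|<\epsilon$ on $\operatorname{cl}U$;
- each scalar component of each $v_i$ has supremum norm less than $\epsilon$.

It is *good* if, in addition, its zeros in $\operatorname{cl}\Omega$ are nondegenerate, all lie in one connected component of $U\cap\{h_1=0\}$, and have Jacobian signs summing to $d$.

A *small change* adds to $H$ a compactly supported smooth map, chosen as small in $C^1$ as needed. An example is the replacement of $h$ by $h\circ\psi^{-1}$, where $\psi$ is a compactly supported diffeomorphism $C^1$-close to the identity. Small changes preserve admissibility. They also preserve the connectedness condition, because $\{h_1=0\}$ is a graph over $y$ that depends continuously on $h$. From now on, "zero" means zero in $\operatorname{cl}\Omega$.

**Lemma 3.1** *If $h$ is admissible, there are continuous $w_i$ with $|w_i|\le(1+\sqrt n)\epsilon$ such that the equilibria of $\mathcal G[\tau,w]$ in $\operatorname{cl}\Omega_0$ are exactly the zeros of $h$ in $\operatorname{cl}\Omega_0$.*

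*Proof* For $z\in\pi_i(\operatorname{cl}\Omega)$, let $b_i(z)$ be the zero of $h_i(\cdot,z)$. Since $|h_i(0,z)|\le M$, we have $|b_i(z)|\le2M/\tau$, so $(b_i(z),z)\in Q$. Thus $w_i(z)=\Psi_i(b_i(z),z)$ satisfies the stated bound. Extend $w_i$ by composing with the projection onto $\pi_i(\operatorname{cl}\Omega)$. As $\Psi_i$ is injective in $x_i$, equation (3) is equivalent on $\operatorname{cl}\Omega_0$ to $x_i=b_i(x_{-i})$. □

The next lemma is where we use that the equilibrium is a single point.

**Lemma 3.2** *For some $\tau\in\,]0,\epsilon[$ there is a good map $h$ with $v_i=0$ for $i\ge2$ and $\langle h_1(x),x_1\rangle>0$ for $|x_1|=2r$, $|y|\le\delta$.*

*Proof* Let $U'=\{|x_1|<\eta,\ |y|<\eta\}$. Choose $\kappa>0$ with
$$3\kappa<\min\Big\{\epsilon,\ \eta,\ r/2,\ \min_{\operatorname{cl}\Omega\setminus U'}|\Phi^\circ|\Big\}.$$
Next choose $\rho\in\,]0,\eta/2[$ with $|\Phi_1(0,y)|<\kappa$ for $|y|\le2\rho$. Take $\tau$ small, and then a sufficiently fine mollification $H$ of $\Psi$. It satisfies the conditions on $H$ in Definition 3.1, together with
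$$|H-\Phi^\circ|<\kappa\ \text{ on }\operatorname{cl}\Omega,\qquad H\neq0\ \text{ on }\operatorname{cl}\Omega\cap\{|y|\ge\rho\}.$$

For $s\ge0$, let $z(y,s)$ solve $H_1(z,y)+sz=0$. Monotonicity gives
$$s|z(y,s)|\le|H_1(0,y)|<2\kappa\qquad(|y|\le2\rho).\tag{5}$$
Moreover, $\partial_sz=-(\partial_{x_1}H_1+sI)^{-1}z$, so $|z(y,s)|$ is nonincreasing in $s$.

Choose $\rho'\in\,]0,\rho[$ such that $|z(y,s)-z(y',s)|<\eta$ whenever $|y|,|y'|\le2\rho$, $|y-y'|\le\rho'$ and $s\in[0,1]$. Let $\sigma$ be smooth and nonincreasing, equal to $1$ on $[0,\rho]$ and to $0$ on $[\rho+\rho',\infty[$. Put
$$b(y)=z(y,\sigma(|y|)),\qquad v_1(y)=-\sigma(|y|)\,b(y),\qquad v_i=0\quad(i\ge2).$$
By (5), the resulting $h$ is admissible and $|h-\Phi^\circ|<3\kappa$ on $\operatorname{cl}\Omega$. Hence $h$ has degree $d$, satisfies the asserted inequality, and has all its zeros in $U'$. The set $\{h_1=0\}$ is the graph of $b$.

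Let $(b(y),y)$ be a zero. Then $|b(y)|<\eta$ and $|y|<\rho+\rho'$. Let $t\in[0,1]$. If $t|y|\le\rho$, then $|b(ty)|<2\kappa<\eta$ by (5). Otherwise $|ty-y|\le\rho'$, and
$$|b(ty)|<|z(y,\sigma(t|y|))|+\eta\le|b(y)|+\eta<2\eta.$$
Thus every zero is joined to $(b(0),0)$ within $U\cap\{h_1=0\}$. By Sard's theorem, a small change makes all zeros nondegenerate. □

We now modify one player's equations along an arc without creating zeros elsewhere. Arcs are compact and smoothly embedded.

**Lemma 3.3** *Let $h$ be admissible and let $\Gamma\subset U$ be an arc. Suppose that the zeros of $h$ off $\Gamma$ are finitely many, nondegenerate and contained in $U$. Suppose that $n-n_i\ge3$ and that $\pi_i$ embeds $\Gamma$. Let $\hat u(x)$ have $i$th block $u(x_{-i})$, with $u$ smooth, and all other blocks zero. Assume that*

*$(a_1)$ each scalar component of $\hat u$ either vanishes identically or agrees on $\Gamma$ with the same component of $h$;*

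*$(a_2)$ $\Gamma$ has a neighborhood $O$ such that $h(x)\ne\lambda\hat u(x)$ for $x\in O\setminus\Gamma$ and $\lambda\in[0,1]$, except possibly when $\lambda=1$ and $x_{-i}\notin\pi_i\Gamma$.*

*Then there are a small change $\tilde h$ of $h$, equal to $h$ near $\Gamma$, and a smooth $\chi:\mathbb R^{n-n_i}\to[0,1]$ with $\chi^{-1}(1)=\pi_i\Gamma$, such that*
$$h'(x)=\tilde h(x)-\chi(x_{-i})\hat u(x)$$
*is admissible. The zeros of $h'$ off $\Gamma$ are those of $h$, moved arbitrarily little and still nondegenerate with the same signs. None of them projects into $\pi_i\Gamma$.*

*Proof* Take a compactly supported smooth $\beta\ge0$ that vanishes on an open neighborhood $O'\subset O$ of $\Gamma$ and is positive on $\operatorname{cl}\Omega\setminus O$. The set $\pi_i^{-1}(\pi_i\Gamma)\times[0,1]$ has dimension $n_i+2<n$. Hence a small generic $c\in\mathbb R^n$ is not a value of $(h(x)-\lambda\hat u(x))/\beta(x)$ on the part of this set where $\beta>0$.

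Put $\tilde h=h-\beta c$. Using $(a_2)$ where $\beta=0$, we obtain
$$\tilde h(x)\ne\lambda\hat u(x)\quad\text{for }x\in\operatorname{cl}\Omega\setminus O',\ x_{-i}\in\pi_i\Gamma,\ \lambda\in[0,1].$$
By compactness, this remains true for $x_{-i}$ in a neighborhood $W$ of $\pi_i\Gamma$. Choose $\chi$ with compact support in $W$. Outside $O'$, the maps $h'$ and $\tilde h$ then have the same zeros and agree near them. Inside $O'$, all zeros of $h'$ lie on $\Gamma$, by $(a_2)$.

It remains to bound the new term $v_i+\chi u$. Each modified component of $v_i+u$ agrees on $\pi_i\Gamma$ with a value of the corresponding component of $H$ on $\Gamma\subset U$. Its absolute value is therefore less than $\epsilon$ on $W$, if $W$ is small. Since $v_i+\chi u$ is a convex combination of $v_i$ and $v_i+u$, the map $h'$ is admissible. □

**Lemma 3.4** *Suppose that $m\ge2$ and $n-n_i\ge3$ for all $i\ge2$. If a good map has zeros $p,q$ of opposite signs, then there is a good map with two fewer zeros.*

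*Proof* List the scalar components of $(h_2,\dots,h_N)$ as $h^1,\dots,h^m$, and let $i(j)\ge2$ be the player to whom $h^j$ belongs. For $2\le k\le m$, set
$$S_k=\{h_1=0,\ h^j=0\text{ for }j>k\}.$$
We say that $S_k$ is *regular along* $\Gamma$ if it contains $\Gamma$ and its defining functions have independent differentials there. We keep the letters $h,p,q,\Gamma$ after each modification. The block $h_1$ will undergo only small changes, and the other zeros will move arbitrarily little. So it suffices to eliminate $p$ and $q$ through admissible maps.

*Step 1: choice of an arc.* The points $p,q$ lie in one component of the $m$-manifold $S_m\cap U$. Since they are nondegenerate, $S_2$ is a surface near each of them. Join them by an arc $\Gamma\subset S_m\cap U$ that misses the other zeros and lies in $S_2$ near its ends.

Let $\beta\ge0$ be a cutoff function that vanishes near $p,q$ and is positive on $\Gamma$ outside the end pieces lying in $S_2$. Subtract $\beta c$ from $(h^1,h^2)$, with $c\in\mathbb R^2$ small and generic. Then
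$$(h^1,h^2)\ne0\quad\text{on }\Gamma\setminus\{p,q\}.\tag{6}$$
Embeddings of an interval in $\mathbb R^l$ are open and dense when $l\ge3$ [18]. We can therefore move $\Gamma$ and $h$ together by a diffeomorphism close to the identity so that every $\pi_i$ with $i\ge2$ embeds $\Gamma$. The set $S_m$ is regular along $\Gamma$.

*Step 2: descent to a surface.* Suppose that $k\ge3$ and that $S_k$ is regular along $\Gamma$. Put $i=i(k)$. Let $\hat u$ have a single nonzero component, in the position of $h^k$. Choose this component as a smooth function of $x_{-i}$ that agrees with $h^k$ on $\Gamma$ and vanishes near $\pi_ip$ and $\pi_iq$. This is possible because $h^k$ vanishes on $\Gamma$ near its ends.

Condition $(a_2)$ of Lemma 3.3 holds near $p,q$ because these zeros are isolated, and near the rest of $\Gamma$ by (6). The lemma yields $h^k=0$ on $\Gamma$. It creates no zeros, and it changes neither $h$ near $p,q$ nor the other components near $\Gamma$.

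Along $\Gamma$, the differential $dh^k$ is now a section of $(TS_k/T\Gamma)^*$, a bundle of rank $k-1\ge2$. This section is nonzero near the ends. Choose functions $\ell_1,\dots,\ell_{k-1}$ that vanish on $\Gamma$ and whose differentials frame the bundle. Let $\beta$ be a cutoff that vanishes near $p,q$ and is positive at all zeros of the section. Add $\beta\sum_lc_l\ell_l$ to $h^k$. For small generic $c\in\mathbb R^{k-1}$ the section has no zero, so $S_{k-1}$ is regular along $\Gamma$.

By induction, we may assume that $S_2$ is regular along $\Gamma$.

*Step 3: projection of the surface.* Let $\gamma$ parametrize $\Gamma$, and let $\nu$ be a vector field along $\Gamma$, tangent to $S_2$ and transverse to $\Gamma$. For $i\in\{i(1),i(2)\}$, the vectors $\lambda\pi_i\gamma'(s)-\pi_i\nu(s)$ form a null set in $\mathbb R^{n-n_i}$. So for small generic $c$, the vectors $\pi_i\gamma'$ and $\pi_i(\nu+c)$ are everywhere independent.

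Choose a compactly supported smooth $\ell$ with $\ell=0$ and $d\ell(\nu)=1$ on $\Gamma$. The diffeomorphism $\psi(x)=x+\ell(x)c$ fixes $\Gamma$ and carries $\nu$ to $\nu+c$. After replacing $h$ by $h\circ\psi^{-1}$, both projections embed a closed disc $D\subset S_2$ that contains $\Gamma$ in its interior and has no zeros except $p,q$.

The differentials of the defining functions of $S_2$ orient $D$. With this orientation, the signs of $(h^1,h^2)|_D$ at $p,q$ are those of $h$, up to a common factor. Hence $(h^1,h^2)$ has winding number zero on $\partial D$.

*Step 4: making $h$ vanish on the arc.* Treat each player $i\in\{i(1),i(2)\}$ once. For those $j\in\{1,2\}$ with $i(j)=i$, let the corresponding component of $\hat u$ be a smooth function of $x_{-i}$ that agrees with $h^j$ on $D$. Let the other components vanish.

A point near $\Gamma$ with $h=\lambda\hat u$ lies in $S_2$, hence in $D$. If $\lambda<1$, it is a zero of $h$ and so lies on $\Gamma$. If it projects into $\pi_i\Gamma$, it lies on $\Gamma$ because $\pi_i|_D$ is injective. Thus Lemma 3.3 applies.

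After shrinking $D$, the effect on $D$ is to multiply these components $h^j$ by a function that vanishes on $\Gamma$ and is positive elsewhere. When both equations have been treated, we have the following situation:

- the zero set of $h$ in $D$ is $\Gamma$;
- $(h^1,h^2)$ has winding number zero around every disc neighborhood of $\Gamma$ in $D$;
- no zero off $\Gamma$ projects into $\pi_i\Gamma$ for $i\in\{i(1),i(2)\}$.

*Step 5: removal of the arc.* Choose an open $O\supset\Gamma$ with $S_2\cap\operatorname{cl}O\subset D$. There are compact neighborhoods $W_i$ of $\pi_i\Gamma$, for $i\in\{i(1),i(2)\}$, and $\mu>0$ such that
$$|h(x)|>4\mu\quad\text{if }x\in\operatorname{cl}\Omega\setminus O\text{ and }x_{-i}\in W_i.$$
Decrease $\mu$ so that adding $3\mu$ to the norm of a component of $v$ leaves it below $\epsilon$. Take a disc neighborhood $D'\subset\operatorname{int}D$ of $\Gamma$ with $\pi_iD'\subset\operatorname{int}W_i$ and $|h|<\mu$ on $D'$.

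Since the winding number vanishes, $(h^1,h^2)|_{\partial D'}$ extends to a zero-free map on $D'$ of norm less than $\mu$. Let $\Delta$ be $(h^1,h^2)$ minus this extension on $D'$, and zero on $D\setminus D'$. By Tietze's theorem there are continuous $u^j$, supported in $W_{i(j)}$, with $|u^j|\le2\mu$ and $u^j\circ\pi_{i(j)}=\Delta^j$ on $D$.

Subtract $u^j\circ\pi_{i(j)}$ from $h^j$ for $j=1,2$. The new map has no zero in $\operatorname{cl}O$, since such a zero would lie in $D$. Outside $O$ it has the same zeros as before and is unchanged near them. Both properties persist when the $u^j$ are uniformly approximated by smooth functions supported in $W_{i(j)}$. This completes the proof. □

**Theorem 3.1** *Let $\bar x$ be an isolated equilibrium of index $d$ of a game $\mathcal G$.*

*$(a_1)$ If $d\ne0$, then $\bar x$ is stable.*

*$(a_2)$ Suppose that the profile is not exceptional, and that $d=0$ or $n-\max_in_i\ge2$. Then $\bar x$ has a neighborhood in which games $\mathcal G[\tau,w]$, with $\tau$ and $\sup|w_i|$ arbitrarily small, have exactly $|d|$ equilibria.*

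*In particular, if the profile is not exceptional, $\bar x$ is stable if and only if $d\ne0$.*

*Proof* Part $(a_1)$ follows from Lemma 2.1 and the invariance of the degree under uniformly small perturbations.

For $(a_2)$, first let $\bar x=0$, and start from the map $h$ of Lemma 3.2. By Lemma 3.1, it suffices to find an admissible map with exactly $|d|$ zeros, all in $U$.

If $m\ge2$, then (4) allows us to apply Lemma 3.4 until all zeros have the same sign. There are then $|d|$ of them.

Let $m=1$ and $d=0$. Write $\{h_1=0\}$ as $x_1=b(y)$. The inequality in Lemma 3.2 gives $|b(y)|<2r$ on $[-\delta,\delta]$. Put $\phi(y)=h_2(b(y),y)$. At each zero,
$$\det Dh=\det(\partial_{x_1}h_1)\,\phi',\qquad\det(\partial_{x_1}h_1)>0.$$
Since $d=0$, the values $\phi(\pm\delta)$ have the same sign, say positive. All zeros of $\phi$ lie in an interval over which the graph of $b$ stays in $U$. Outside this interval $\phi>0$, and inside it $\phi\ge-\max_{\operatorname{cl}U}|H|$. Take $v_2\equiv-\epsilon'$ with $\max_{\operatorname{cl}U}|H|<\epsilon'<\epsilon$. The resulting admissible map has no zero.

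For general $\bar x$, translate. The term $\tau(x_i-\bar x_i)$ that then appears in (3) differs from $\tau x_i$ by a small constant, which is absorbed in $w_i$. □

**Remark 3.1** If the partial gradients $\nabla_{x_i}\theta_i$ exist and are continuous, those of $\mathcal G[\tau,w]$ converge to them uniformly on compact sets. So the perturbations in $(a_2)$ are then small for the operator $F$ itself, with $f=0$, as in [1, Theorem 4.2].

We turn to the exceptional profiles. Both examples below are unconstrained.

**Example 3.1** Three players choose $x,y,t\in\mathbb R$, respectively, with costs
$$\theta_1=\tfrac14(x-t)^4-txy,\qquad\theta_2=\tfrac14y^4-t(x-t)y,\qquad\theta_3=\tfrac14t^4+t(2y^2-x^2).$$

**Example 3.2** Two players choose $x,y\in\mathbb C$, with costs $\frac12|x-b_1(y)|^2$ and $\frac12|y-b_2(x)|^2$. Here $b_1(0)=b_2(0)=0$ and
$$b_2(x)=\frac{x^2}{|x|},\qquad b_1(y)=-\frac{|y|}2\big(\alpha\omega^2+\alpha^{-1}\bar\omega\big),\qquad\omega=\frac y{|y|},\quad\alpha=1+\tfrac12\operatorname{Re}\omega.$$

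**Theorem 3.2** *In each of Examples 3.1 and 3.2, the origin is a stable isolated equilibrium of index zero. Hence nonzero index characterizes stability of isolated equilibria for all games of a given profile if and only if that profile is not exceptional.*

*Proof* *Example 3.1.* The costs are strictly convex in the players' own variables, with derivatives
$$F_1=(x-t)^3-ty,\qquad F_2=y^3-t(x-t),\qquad F_3=t^3+2y^2-x^2.$$
The best replies $b_i$ are unique and continuous. The functions $F_i$, $\Phi_i$ and $x_i-b_i$ have the same sign everywhere, so they are interchangeable in degree computations.

For $t=0$, the system $F_1=F_2=0$ gives $x=y=0$. For $t\ne0$, its solutions $(x,y)$ are
$$p^0=(t,0),\qquad p^\pm=\big(t\pm\sqrt{|t|},\ \pm\operatorname{sgn}(t)\sqrt{|t|}\big).$$
The Jacobian in $(x,y)$ is $-t^2$ at $p^0$ and $8t^2$ at $p^\pm$. For $0<|t|\le1/9$,
$$F_3(p^0,t)=t^3-t^2<0,\qquad F_3(p^\pm,t)\ge|t|\big(2-t^2-(1+\sqrt{|t|})^2\big)>0.\tag{7}$$
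So the origin is isolated.

The signs in (7) persist when $t^3$ is replaced by $\lambda t^3$ in $F_3$, with $\lambda\in[0,1]$. For $\lambda=0$, the orientation-preserving substitution $(x,y,t)\mapsto(-x,y,-t)$ turns $F$ into $(-F_1,F_2,F_3)$. The index therefore equals its negative and is zero.

Suppose that the origin is not stable, and take $B$ and $b_i^k$ from Lemma 2.2. Choose $a\in\,]0,1/9]$ so small that $\operatorname{cl}R\times[-a,a]\subset B$, where $R=\,]-2\sqrt a,2\sqrt a[^2$. For $p=(x,y)$, put
$$E_t(p)=\big(x-b_1^k(y,t),\ y-b_2^k(x,t)\big),\qquad e_t(p)=t-b_3^k(p).$$
For large $k$, the map $E_t$ has no zero on $\partial R$ when $|t|\le a$. Consider the relatively open set
$$O=\{(t,p,p')\in[-a,a]\times R\times R:\ e_t(p)>0>e_t(p'),\ (x-x')(y-y')>0\}.$$

Let $(t,p,p')\in\operatorname{cl}O$ satisfy $E_t(p)=E_t(p')=0$. There is no solution of the full system in $B$, so $e_t(p)>0>e_t(p')$ and $p\ne p'$. Now $x=x'$ would imply $y=b_2^k(x,t)=y'$, and likewise $y=y'$ would imply $x=x'$. Hence $(t,p,p')\in O$. By homotopy invariance, the degree of $(p,p')\mapsto(E_t(p),E_t(p'))$ on the slice $O_t$ does not depend on $t$.

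For $t=\pm a$ and large $k$, the zeros of $E_t$ lie in small discs around $p^0,p^+,p^-$, with degrees $-1,1,1$. By (7), $e_t$ is negative on the first disc and positive on the other two. For $t=a$, both pairs $(p^\pm,p^0)$ contribute, and the degree is $-2$. For $t=-a$, neither contributes, and the degree is $0$. This is a contradiction.

*Example 3.2.* Put $h(x)=x-b_1(b_2(x))$. For $x=e^{\mathrm i\phi}$ we have $\alpha=1+\frac12\cos2\phi$ and
$$h(x)=s(x)^2,\qquad s(x)=\frac{1+\alpha x^3}{\sqrt{2\alpha}\,x},\qquad s(x)+s(-x)=\sqrt{2\alpha}\,x^2.\tag{8}$$
Extend $s$ to $\mathbb C$ with positive homogeneity of degree $1/2$. Then $h=s^2$ everywhere.

The curve $\alpha x^3$ meets the negative real axis at $\phi=\pm\pi/3$ and $\phi=\pi$, with moduli $3/4$, $3/4$ and $3/2$. Hence $1+\alpha x^3$ is nonzero and has winding number $1$, so $s$ has winding number $0$. The origin is thus the only equilibrium. Its index equals the degree of $h$, as one sees by substituting $y'=y-b_2(x)$ and deforming the first block through $x-b_1(b_2(x)+\lambda y')$. So the index is zero.

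Define
$$T(x,x')=\big(b_2(x)-b_2(x'),\ s(x)+s(x')\big).$$
The first component vanishes exactly when $x'=\pm x$. By (8), the origin is the only zero of $T$. To compute its degree, deform $b_2$ to $x^2$ through the maps $x^2/|x|^\lambda$. Then subtract from the second component a small nonzero regular value of both $2s(x)$ and $s(x)+s(-x)$. Near each resulting zero, $(x^2-x'^2,x)$ is a holomorphic coordinate system. The two lines $x'=\pm x$ therefore contribute the winding numbers of these two planar maps, and $T$ has degree $0+2=2$.

Suppose that the origin is not stable. By Lemma 2.2, for large $k$ the map $h_k(x)=x-b_1^k(b_2^k(x))$ has no zero in a fixed closed disc around $0$. So $h_k=s_k^2$ there, with $s_k$ continuous. With a suitable choice of signs, $s_k\to s$ uniformly. Indeed, this holds on each annulus by connectedness, and both functions are small near $0$.

Since $T$ has nonzero degree, for large $k$ there are $x,x'$ in the disc with
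$$b_2^k(x)=b_2^k(x'),\qquad s_k(x)=-s_k(x').$$
Squaring the second equation and using the first gives $x=x'$. Then $s_k(x)=0$, a contradiction.

The last assertion now follows from Theorem 3.1. □

**Remark 3.2** By Hopf's theorem, both equilibria can be destroyed by uniformly small continuous perturbations of the operator $F$. Their stability is due to the game structure.

## 4 Applications

The perturbations in Theorem 3.1 move the constraints. For ordinary Nash games with full-dimensional compact strategy sets, this can be avoided.

**Theorem 4.1** *Let each $K_i$ be a constant compact convex set with nonempty interior, and suppose that the profile is not exceptional. Let $\bar x$ be an isolated equilibrium of index zero. Then there are continuous costs $\theta_i^k$, strictly convex in $x_i$ and converging to $\theta_i$ uniformly on $\prod_jK_j$, such that the games $(\theta_i^k,K_i)_i$ have no equilibrium in a fixed neighborhood of $\bar x$.*

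*Proof* Take games $\mathcal G[\tau_k,w^k]\to\mathcal G$ from Theorem 3.1$(a_2)$, with best replies $b_i^k$. The values of $b_i^k$ lie within distance $o(1)$ of $K_i$. Hence there are homotheties $A^k\to I$, centered at an interior point of $\prod_jK_j$, such that
$$\tilde b_i^k=A_i^k\circ b_i^k\circ(A_{-i}^k)^{-1}$$
takes values in $K_i$. By uniform continuity, $\theta_i(\tilde b_i^k(z),z)\to\min_{K_i}\theta_i(\cdot,z)$ uniformly on compact sets. The costs
$$\theta_i^k(x)=\max\big\{\theta_i(x),\ \theta_i(\tilde b_i^k(x_{-i}),x_{-i})\big\}+k^{-1}|x_i-\tilde b_i^k(x_{-i})|^2$$
therefore converge as required. Their best replies are $\tilde b_i^k$, so their equilibria are the images under $A^k$ of those of $\mathcal G[\tau_k,w^k]$. □

In particular, Theorem 4.1 covers mixed extensions of finite games, with at least two strategies per player, in every format other than $3\times3$ and $2\times2\times2$. The perturbed costs need not be multilinear.

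For the rest of the section the profile is $(2,2)$.

**Definition 4.1** The origin is a *conical equilibrium* if it is the only equilibrium and the best replies $b_1(y)$, $b_2(x)$ are unique, positively homogeneous of degree one, and smooth away from $0$. Its *link* is the intersection of the unit sphere $S^3\subset\mathbb C^2$ with $\{x=b_1(y)\}\cup\{y=b_2(x)\}$.

Each component of this link is unknotted, as one sees by scaling $b_i$ to zero. A link is *smoothly slice* if its components bound disjoint smoothly embedded discs in the four-ball. It is *topologically slice* if the same holds with locally flat topological discs.

**Theorem 4.2** *The following assertions hold.*

*$(a_1)$ The index of a conical equilibrium is, up to sign, the linking number of its link.*

*$(a_2)$ A conical equilibrium whose link is not smoothly slice is stable.*

*$(a_3)$ Every two-component link with unknotted components is the link of a conical equilibrium of an unconstrained game with costs $\frac12|x-b_1(y)|^2$ and $\frac12|y-b_2(x)|^2$, where $b_1,b_2$ are Lipschitz.*

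*Proof* $(a_1)$ By (2), $\Phi$ is linearly homotopic to $(x-b_1(y),y-b_2(x))$ without zeros off the origin. Modify $b_1,b_2$ near $0$ so that their graphs become smooth transverse discs. The degree counts their signed intersections, and this count is the linking number.

$(a_2)$ Suppose that the equilibrium is not stable, and take $b_i^k$ from Lemma 2.2. By homogeneity we may assume that $B$ is the unit ball. By approximation we may assume that the $b_i^k$ are smooth. Let $\chi$ be a cutoff equal to $1$ near $0\in\mathbb C$, with support so small that the graphs of $b_1,b_2$ over it lie in the interior of $B$. Put
$$\tilde b_i^k=\chi b_i^k+(1-\chi)b_i.$$
These maps are smooth and converge uniformly to $b_i$. For large $k$, their graphs meet $B$ in smooth discs bounded by the components of the link. Any common points of these discs tend to the origin as $k\to\infty$, and near the origin $\tilde b_i^k=b_i^k$. So the discs are disjoint for large $k$, and the link is smoothly slice.

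$(a_3)$ Let $L=L_1\cup L_2$. We first find a diagram in which neither component crosses itself.

The component $L_2$ bounds an embedded disc transverse to $L_1$. Shrink this disc to a thin band around an arc containing all its intersections with $L_1$. Draw $L_1$ as a simple closed curve, and lay the band flat along an immersed planar arc $J$, trading its twists for curls. At each crossing with the band, $L_1$ passes over it, under it or through it.

Follow $J$ from one end to its first self-crossing. The other branch there passes over or under the initial segment. Reroute that branch along both sides of the initial segment and around its free end, passing respectively over or under everything it meets. This is an isotopy of the link. It removes one self-crossing of $J$ and creates none. After finitely many such moves $J$ is simple, and so is the projection of $L_2$.

Place the point at infinity in a face of the diagram adjacent to $L_1$, and arrange that $L_2$ projects onto the unit circle. Choose a point $\xi_0$ on the projection of $L_1$ and an eventually radial arc $\Lambda$ from $\xi_0$ to infinity that otherwise misses the diagram.

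Let $G:[-\pi,\pi]\to\mathbb C$ be smooth, equal to $\xi_0$ for $|\psi|\ge1$, and run once through the projection of $L_1$ for $|\psi|<1$. Choose a smooth $a:S^1\to\,]-1,1[$ such that, at each crossing $G(\psi)$, the value $a(G(\psi))$ lies above or below $\psi$ as the diagram prescribes. Define the Lipschitz maps
$$b_1(y)=|y|\,G(\arg y),\qquad b_2(x)=|x|\,e^{\mathrm i a(x/|x|)}.$$

On $S^3\setminus\{y=0\}$, use the coordinates $(\xi,\psi)=(x/|y|,\arg y)$. The two graphs cut out the disjoint curves $\{(G(\psi),\psi)\}$ and $\{(\xi,a(\xi)):|\xi|=1\}$. So the origin is a conical equilibrium.

The circle $\{\xi_0\}\times S^1$ bounds in $S^3$ the disc formed by $\Lambda\times S^1$ and one point of $\{y=0\}$. This disc meets the link only in the boundary arc $|\psi|\ge1$. Push that arc across the disc onto $\{\xi_0\}\times[-1,1]$. The link now lies in $\mathbb C\times[-1,1]$ and projects onto the chosen diagram. With "above" interpreted according to the orientation of $S^3$, it is $L$. □

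**Corollary 4.1** *There are a stable conical equilibrium and an unstable one whose links are both topologically slice. Hence no invariant of the topological concordance class of the link decides stability.*

*Proof* For $b_2(x)=x$ and $b_1(y)=y+|y|$, the origin is a conical equilibrium. It disappears when a positive constant is added to $b_1$. By Theorem 4.2$(a_2)$, its link is slice.

Let $C$ be the positive untwisted Whitehead double of the right-handed trefoil, and let $L$ be the Bing double of $C$. The two components of $L$ are unknotted. A knot with Alexander polynomial $1$ is topologically slice [19], so $C$, and hence $L$, is topologically slice.

The Ozsváth–Szabó concordance invariant of $C$ equals $1$ [20]. This invariant vanishes for every knot whose Bing double is smoothly slice [21]. So $L$ is not smoothly slice. By Theorem 4.2, $L$ is the link of a stable conical equilibrium. □

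**Remark 4.1** The discs constructed in the proof of Theorem 4.2$(a_2)$ are graphs, so each is individually unknotted. We do not know whether the existence of disjoint, individually unknotted smooth discs implies instability. Thus Theorems 3.1 and 3.2 determine exactly the profiles for which the index decides stability of isolated equilibria, but a complete criterion within the two exceptional profiles remains open.
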